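\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\done}{\hspace*{\fill}\rule{1.5ex}{1.5ex}\par\smallskip}

\title{\LARGE \bf The Data Rate of Distributed Average Tracking for Second-order Agents with Nonlinear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the data rates needed for asymptotically exact distributed average tracking over a directed network of noiseless digital links. The reference inputs evolve in compact invariant sets of known, time-invariant, locally Lipschitz systems. Tracking is possible if the rate leaving every nonempty proper group of agents exceeds the sum of the topological entropies of its references. It is impossible if some group has less. Up to the case of equality, the average therefore costs as much as delivering every reference to every agent. With $n$ references of entropy $h$, each agent must receive $(n-1)h$ bits per unit time. The proof rests on an additivity theorem: for continuously differentiable outputs of locally Lipschitz flows on compact sets, the entropy of a sum of independent outputs is the sum of their entropies. No genericity or hyperbolicity is assumed. Finally, time invariance is shown to be essential. For a smooth, periodically forced model of positive entropy, any rate above $\log_2 n$ per link suffices on every connected undirected graph. No common periodic Lipschitz model of positive entropy allows slower than logarithmic growth of the rate that an agent receives.
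\end{abstract}

\section{INTRODUCTION}

In distributed average tracking, each of $n$ agents measures a time-varying reference input, and all agents must follow the average of these inputs by communicating with their neighbors. The task arises in sensor fusion, distributed optimization and formation control \cite{kia}. Much of its appeal is that an average looks far cheaper than a list of $n$ signals, because partial sums can be formed inside the network. This paper asks whether the saving survives when the references have nonlinear dynamics.

Linear algorithms achieve zero steady-state error for references with a known linear model \cite{bai}. Non-smooth algorithms replace the model by a bound on a derivative \cite{chen,edcho}. Ghapani, Rahili and Ren \cite{source} considered second-order agents whose references are generated by a Lipschitz nonlinear system, with Chua's circuit and the Lorenz and Chen systems among their motivating examples. This direction was continued in \cite{zhao}. In these algorithms, the number of signals on a link does not grow with $n$. However, the signals are real-valued and are sent continuously, so this count does not show how much information has to be exchanged.

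Data-rate results for consensus concern mainly linear models \cite{li,you}. Notably, one bit per link and time step suffices for averaging constants on a connected undirected graph of any size \cite{li}. For a single nonlinear system, the least rate for remote state estimation is governed by topological entropy \cite{savkin,liberzon,ky}. Networks of linear systems are treated in \cite{matveev}. Kawan and Delvenne \cite{kd} studied nonlinear networks with a limit on the total rate entering each subsystem, and described the problem with a separate limit on every link as essentially open.

These results do not settle average tracking, because the agents need only a sum, and a sum can contain much less information than its terms. A sum of $m$ solutions of a linear system is one solution of that system. A sum of $m$ bits is described by $\log_2(m+1)$ bits, a fact exploited in network computation \cite{giridhar}. For discrete memoryless sources, Han and Kobayashi \cite{han} studied which functions are as expensive as the sources themselves. The entropy of sums in discrete-time dynamics is studied in \cite{lmp,bd}.

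In this paper, it is proved that bounded outputs of time-invariant Lipschitz systems lose no entropy when they are added (Theorem \ref{thm:add}). To our knowledge, this is new. The reason is that one reference can be shifted in time while the others are held fixed. Its derivative is therefore tangent, in a measure-theoretic sense, to the set of all possible sums, and that set has finite dimension. It follows that the sum almost surely confines each of its terms to a finite-dimensional space of bounded functions, in which no entropy can hide. This notion of tangency comes from Alberti and Marchese \cite{am} and De Philippis and Rindler \cite{dpr}.

Combined with classical coding and routing arguments, additivity gives the achievable link rates for bounded references with known time-invariant Lipschitz models, on every directed graph and up to the boundary of the rate region (Theorem \ref{thm:main}). In particular, for references with a common positive entropy, no algorithm achieves exact tracking on all network sizes with a bounded rate per agent. Finally, it is shown that a common periodic forcing can reduce the growth of the required rate from linear to logarithmic, but no further (Theorem \ref{thm:periodic}).

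{\it Notations:} Logarithms are to base 2. The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality of a set. A \emph{signal} is a bounded continuous vector function on $\re$, and $\|y\|_\infty=\sup_{t\in\re}|y(t)|$. We write $\sigma^\theta y=y(\cdot+\theta)$ and $\sigma=\sigma^1$. Sets of signals carry the metric
\[
d(y,y')=\sum_{l\ge1}2^{-l}\sup_{|t|\le l}|y(t)-y'(t)|\le\|y-y'\|_\infty .
\]
For a compact $\sigma$-invariant set $X$, $h(X)$ is the topological entropy of $\sigma$ on $X$. For a $\sigma$-invariant probability measure $\nu$, $h(\nu)$ is its Kolmogorov--Sinai entropy. The variational principle states that $h(X)$ is the supremum of $h(\nu)$ over the invariant, or over the ergodic, measures on $X$. This and the other basic properties of entropy used below are in \cite{walters}. Sums of sets are taken elementwise.

\section{Problem Statement}

Consider $n\ge2$ agents with dynamics
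\begin{equation}\label{agent}
\dot x_i=v_i,\qquad \dot v_i=f_i(x_i,v_i)+u_i,
\end{equation}
where $x_i,v_i,u_i\in\re^\pp$. Agent $i$ measures its own state and a reference $w_i=(r_i,v_i^r)$ satisfying
\begin{equation}\label{ref}
\dot r_i=v_i^r,\qquad \dot v_i^r=f_i(r_i,v_i^r).
\end{equation}
This is the time-invariant form of the model in \cite{source}, except that the functions $f_i$ may differ.

\begin{assumption}\label{as:main}
Each $f_i$ is locally Lipschitz. The initial value $w_i(0)$ is an arbitrary point of a nonempty compact set $K_i$ that is forward invariant under \eqref{ref}.
\end{assumption}

Let $\Phi_i$ be the time-one map of \eqref{ref}. A subset of $K_i$ is \emph{$(N,\delta)$-spanning} if every $w\in K_i$ has a point $w'$ in this subset with $|\Phi_i^kw-\Phi_i^kw'|\le\delta$ for $0\le k<N$. If $s_i(N,\delta)$ is the least size of such a set, the topological entropy of reference $i$ is
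\[
h_i=\lim_{\delta\to0}\limsup_{N\to\infty}\frac1N\log s_i(N,\delta).
\]
It is finite because $\Phi_i$ is Lipschitz on $K_i$.

Let $\Lambda_i$ be the compact set of points whose solutions stay in $K_i$ for all $t\in\re$. Let $X_i$ be the set of the corresponding position signals $r_i$. A position signal determines its velocity, so $\sigma$ on $X_i$ is conjugate to $\Phi_i$ on $\Lambda_i$. Every invariant measure on $K_i$ is carried by $\Lambda_i$. Hence $h(X_i)=h_i$.

The agents interact only through a directed graph $G=(V,E)$ with $V=\{1,\ldots,n\}$. A link $e$ has a rate $R_e\ge0$. At each time $k=1,2,\ldots$, it delivers $\lfloor kR_e\rfloor-\lfloor(k-1)R_e\rfloor$ bits without error. A \emph{cut} is a nonempty proper subset $S$ of $V$, and $R(S)$ is the total rate of the links leaving $S$.

A \emph{protocol} specifies each agent's control input and outgoing bits as causal functions of its own measurements and the bits it has received, in such a way that the closed loop has a unique solution. These functions are otherwise arbitrary. They may depend on $G$, the rates, and all $f_i$ and $K_i$. With $\bar r=\frac1n\sum_ir_i$, the goal is
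\begin{equation}\label{goal}
\lim_{t\to\infty}\big(|x_j-\bar r|+|v_j-\dot{\bar r}|\big)=0,\quad j\in V,
\end{equation}
for all initial states of the agents and all admissible references.

\begin{lemma}[Edmonds \cite{edmonds}]\label{lem:edmonds}
Let $c_i$, $i\in V$, be nonnegative integers. A directed multigraph on $V$ contains pairwise arc-disjoint spanning trees, $c_i$ of them directed away from the root $i$ for each $i$, if and only if at least $\sum_{i\in S}c_i$ arcs leave every cut $S$.
\end{lemma}

\begin{lemma}[Katok {\cite[Thm.~1.1]{katok}}]\label{lem:katok}
Let $\nu$ be an ergodic measure on a compact $\sigma$-invariant set, and let $\kappa<h(\nu)$. There is $\delta>0$ such that, for infinitely many $N$, no set of measure at least $1/2$ is covered by fewer than $2^{\kappa N}$ sets of diameter less than $\delta$ in the metric $\max_{0\le k<N}d(\sigma^ky,\sigma^ky')$.
\end{lemma}

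\subsection{Main Result}

As in \cite{source}, each agent runs a filter and follows its outputs. Here the filter of agent $j$ is a decoder. It produces bounded, piecewise continuous estimates $p_j,q_j,a_j$ of $\bar r,\dot{\bar r},\ddot{\bar r}$. The control input is
\begin{equation}\label{control}
u_j=-f_j(x_j,v_j)+a_j-2(v_j-q_j)-(x_j-p_j).
\end{equation}
The error $e_j=x_j-\bar r$ then satisfies
\begin{equation}\label{error}
\ddot e_j+2\dot e_j+e_j=(a_j-\ddot{\bar r})+2(q_j-\dot{\bar r})+(p_j-\bar r).
\end{equation}
Thus \eqref{goal} holds whenever the estimation errors tend to zero.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:main} holds.

(i) If $R(S)>\sum_{i\in S}h_i$ for every cut $S$, then there is a protocol that achieves \eqref{goal}. It uses the control input \eqref{control}, and every agent recovers every individual reference asymptotically.

(ii) If $R(S)<\sum_{i\in S}h_i$ for some cut $S$, then there is $\varepsilon>0$ with the following property. For every protocol, every $j\notin S$, and all initial values of the agents and of the references outside $S$, some choice of the references in $S$ gives
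\[
\limsup_{t\to\infty}|x_j-\bar r|>\varepsilon .
\]
\end{theorem}

Part (ii) is the substance of the theorem. It rests on the following result, which does not use the second-order structure.

\begin{theorem}\label{thm:add}
For $i=1,\ldots,n$, let $F_i$ be a locally Lipschitz vector field on $\re^{d_i}$ with a nonempty compact invariant set $\Lambda_i$. Let $g_i:\re^{d_i}\to\re^\pp$ be continuously differentiable. Let $X_i$ be the set of signals $y_i=g_i(w_i)$ with $\dot w_i=F_i(w_i)$ and $w_i(0)\in\Lambda_i$. Then
\begin{equation}\label{add}
h(X_1+\cdots+X_n)=h(X_1)+\cdots+h(X_n).
\end{equation}
Moreover, let $y_i\in X_i$ be independent random signals whose laws $\nu_i$ are invariant under $\sigma^\theta$ for all real $\theta$. Then the law $\nu$ of their sum satisfies $h(\nu)=\sum_ih(\nu_i)$.
\end{theorem}

We first need a lemma saying that a measure of dimension less than $m$ cannot be moved in $m$ independent directions. It is a weak form of a result in \cite{dpr}. This form has a short blow-up proof, which we include.

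\begin{lemma}\label{lem:dim}
Let $\mu$ be a probability measure on $\re^m$ whose support can be covered by $O(\delta^{-(m-1)})$ balls of radius $\delta$ as $\delta\to0$. For $k=1,\ldots,m$, let $\xi_k:\re^m\to\re^m$ and $\beta_k:\re^m\to\re$ be bounded Borel functions such that
\begin{equation}\label{div}
\int\xi_k\cdot\nabla\psi\,d\mu=\int\beta_k\psi\,d\mu
\end{equation}
for all smooth, compactly supported $\psi$. Then $\xi_1(u),\ldots,\xi_m(u)$ are linearly dependent for $\mu$-almost every $u$.
\end{lemma}

\emph{Proof}:
Write $B(u,\delta)$ for the closed ball. Cover the support by $O(\delta^{-(m-1)})$ balls of radius $\delta/2$. If one of them contains a point $u$ with $\mu(B(u,\delta))<\delta^{m-3/4}$, then its own mass is below $\delta^{m-3/4}$. Such points therefore have total measure $O(\delta^{1/4})$. By the Borel--Cantelli lemma, almost every $u$ satisfies
\[
\mu(B(u,2^{-l}))\ge2^{-l(m-3/4)}\quad\text{for all large }l.
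\]
For such $u$, there is a sequence $\delta\to0$ along which
\begin{equation}\label{doubling}
\mu(B(u,\delta/2))\ge2^{-(m-1/2)}\mu(B(u,\delta)),
\end{equation}
since otherwise $\mu(B(u,2^{-l}))=O(2^{-l(m-1/2)})$. By the differentiation theorem for Radon measures \cite{mattila}, almost every $u$ also satisfies
\begin{equation}\label{lebesgue}
\int_{B(u,\delta)}|\xi_k-\xi_k(u)|\,d\mu=o\big(\mu(B(u,\delta))\big)
\end{equation}
for every $k$. Fix a point $u$ with both properties.

Restrict $\mu$ to $B(u,\delta)$, rescale this ball to $B(0,1)$, and normalize the mass to one. Along a subsequence of the radii in \eqref{doubling}, these measures converge weakly to a probability measure $\mu_*$. Since $B(0,1/2)$ is closed,
\[
\mu_*(B(0,1/2))\ge2^{-(m-1/2)}.
\]
Let $\psi$ be smooth and compactly supported in the open unit ball. Apply \eqref{div} to $\delta\psi((\cdot-u)/\delta)$ and divide by $\mu(B(u,\delta))$. The right side is $O(\delta)$. Using \eqref{lebesgue} on the left, we obtain
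\[
\int\xi_k(u)\cdot\nabla\psi\,d\mu_*=0,\qquad k=1,\ldots,m.
\]
If the vectors $\xi_k(u)$ were independent, $\mu_*$ would have zero distributional gradient in the open unit ball. It would be a multiple of Lebesgue measure there, so $\mu_*(B(0,1/2))\le2^{-m}$. This is a contradiction.
\done

\emph{Proof of Theorem \ref{thm:add}}:
The proof has two steps. First, it is shown that the sum confines its terms to a finite-dimensional space. Second, this is shown to leave no entropy once the sum is known.

Let $X=X_1\times\cdots\times X_n$ and $P=\nu_1\otimes\cdots\otimes\nu_n$. Write $y=(y_1,\ldots,y_n)$ and $z=\sum_iy_i$. Let $P_z$ be the conditional law of $y$ given $z$, and put $D=\sum_id_i$. All $y_i$ are continuously differentiable, with uniformly bounded values and derivatives. For each $t$, the map $y\mapsto\dot y_i(t)$ is continuous on $X$, by compactness of $\Lambda_i$.

\emph{Step 1. Almost surely, the support of $P_z$ spans a space of signals of dimension at most $n(D+\pp)$.}

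Fix $i$ and put $m=D+1$. Let $L$ be a linear map into $\re^m$ each of whose components evaluates one coordinate of a signal at one rational time. There are countably many such maps. Let $\mu$ be the law of $Lz$. By Gr\"onwall's inequality, $Lz$ is a Lipschitz function of
\[
(w_1(0),\ldots,w_n(0))\in\Lambda_1\times\cdots\times\Lambda_n\subset\re^D.
\]
The support of $\mu$ is therefore covered by $O(\delta^{-(m-1)})$ balls of radius $\delta$.

Let $T^\theta:X\to X$ replace $y_i$ by $\sigma^\theta y_i$ and leave the other components unchanged. By independence and stationarity, $T^\theta$ preserves $P$.

Let $\mathcal D$ consist of the polynomials, with rational coefficients, in the coordinates of $y$ at finitely many rational times. This set is countable, and it is dense in $C(X)$ by the Stone--Weierstrass theorem. For $\varphi\in\mathcal D$, the derivative $\varphi'=\frac{d}{d\theta}\varphi\circ T^\theta|_{\theta=0}$ is bounded. For smooth, compactly supported $\psi$, the expectation of $(\varphi\,\psi(Lz))\circ T^\theta$ does not depend on $\theta$. Differentiating at $\theta=0$ gives
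\begin{equation}\label{parts}
\Ex\big[\varphi\,L\dot y_i\cdot\nabla\psi(Lz)\big]=-\Ex\big[\varphi'\,\psi(Lz)\big].
\end{equation}
Let $Q_u$ be the conditional law of $y$ given $Lz=u$. By \eqref{parts}, the bounded functions
\[
\xi_\varphi(u)=\int\varphi\,L\dot y_i\,dQ_u,\qquad
\beta_\varphi(u)=-\int\varphi'\,dQ_u
\]
satisfy \eqref{div}. Apply Lemma \ref{lem:dim} to each of the countably many $m$-tuples from $\mathcal D$. For $\mu$-almost every $u$, it follows that some nonzero vector $\zeta$ is orthogonal to $\xi_\varphi(u)$ for all $\varphi\in\mathcal D$. By density of $\mathcal D$, we have $\zeta\cdot L\dot y_i=0$ almost surely under $Q_u$.

Hence the matrix $\int(L\dot y_i)(L\dot y_i)^TdQ_u$ is singular for almost every $u$. Its range $W_L(u)$ is a proper subspace of $\re^m$ that depends measurably on $u$, and
\begin{equation}\label{subspace}
L\dot y_i\in W_L(Lz)\quad P\text{-almost surely}.
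\end{equation}
Now condition on the whole signal $z$, which fixes $W_L(Lz)$. For almost every $z$, \eqref{subspace} holds $P_z$-almost surely for all $L$ at once. By continuity, it holds at every point of the support of $P_z$.

If this support contained $m$ points whose derivatives $\dot y_i$ were linearly independent functions, some $L$ would map these derivatives to a basis of $\re^m$. This contradicts \eqref{subspace}. Thus the derivatives $\dot y_i$ span at most $D$ dimensions, and the signals $y_i$ span at most $D+\pp$. Applying this to each $i$ completes Step 1.

\emph{Step 2. The entropies $h(P)$ and $h(\nu)$ are equal.}

Let $M$ bound $\|y\|_\infty$ on $X$. By Step 1, the support of almost every $P_z$ lies in a ball of radius $M$ in a normed space of dimension at most $n(D+\pp)$. For $\delta>0$, it therefore has a Borel partition $\mathcal C_z$ into at most
\[
C_\delta=(1+4M/\delta)^{n(D+\pp)}
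\]
pieces of diameter at most $\delta$ in the norm $\|\cdot\|_\infty$. Two points of one piece remain $\delta$-close under all shifts.

Let $\mathcal P$ be a finite Borel partition of $X$ whose cells have $P$-null boundaries. Call a point \emph{deep} if its $d$-distance from the complement of its cell exceeds $\delta$. The probability $\eta(\delta)$ of not being deep tends to zero with $\delta$. Let $H_b$ be the binary entropy function, and put
\[
\omega(s)=H_b(s)+s\log|\mathcal P|,\qquad 0\le s\le1.
\]
Let $\eta_{k,z}$ be the $P_z$-probability that $\sigma^ky$ is not deep. Within one piece of $\mathcal C_z$, all deep points $\sigma^ky$ belong to the same cell of $\mathcal P$. Hence the conditional Shannon entropy satisfies
\[
H_{P_z}(\sigma^{-k}\mathcal P\mid\mathcal C_z)\le\omega(\eta_{k,z}).
\]
For $\mathcal P^N=\bigvee_{k=0}^{N-1}\sigma^{-k}\mathcal P$, this gives
\[
H_{P_z}(\mathcal P^N)\le\log C_\delta+\sum_{k=0}^{N-1}\omega(\eta_{k,z}).
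\]
By stationarity, $\eta_{k,z}$ has mean $\eta(\delta)$. Since $\omega$ is concave, integration over $z$ yields
\[
H_P(\mathcal P^N\mid z)\le\log C_\delta+N\omega(\eta(\delta)).
\]
By martingale convergence, there is a finite partition $\mathcal Q$, depending only on $z$, with $H_P(\mathcal P^N\mid\mathcal Q)\le H_P(\mathcal P^N\mid z)+1$. Therefore,
\begin{align*}
Nh_P(\sigma,\mathcal P)&=h_P(\sigma^N,\mathcal P^N)\\
&\le h_P(\sigma^N,\mathcal Q)+H_P(\mathcal P^N\mid\mathcal Q)\\
&\le Nh(\nu)+\log C_\delta+1+N\omega(\eta(\delta)).
\end{align*}
Divide by $N$, let $N\to\infty$, and then let $\delta\to0$. We obtain $h_P(\sigma,\mathcal P)\le h(\nu)$. Partitions with null boundaries can have arbitrarily small diameter, so $h(P)\le h(\nu)$. The reverse inequality holds because $\nu$ is a factor of $P$. Since $h(P)=\sum_ih(\nu_i)$, the second assertion of the theorem follows.

Finally, averaging a $\sigma$-invariant measure over $\sigma^\theta$, $0\le\theta\le1$, makes it invariant under all real shifts and does not change its entropy. By the variational principle, each $h(\nu_i)$ can thus be taken arbitrarily close to $h(X_i)$. This gives ``$\ge$'' in \eqref{add}. The other inequality holds because $X_1+\cdots+X_n$ is a factor of $X$.
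\done

\emph{Proof of Theorem \ref{thm:main}}:
The first step constructs the filters. The second step proves the converse. The coding and counting arguments follow those for a single channel \cite{savkin,ky}.

\emph{Step 1. Sufficiency.}
Choose an integer $\tau$ so large that, with $c_i=\lfloor\tau h_i\rfloor+1$,
\[
\sum_{e\text{ leaving }S}\lfloor\tau R_e\rfloor\ge\sum_{i\in S}c_i
\quad\text{for every cut }S.
\]
Replace link $e$ by $\lfloor\tau R_e\rfloor$ parallel arcs. Each arc can carry one bit in every frame of $\tau$ time units. Lemma \ref{lem:edmonds} provides arc-disjoint spanning trees, $c_i$ of them rooted at $i$. Agent $i$ sends one new bit per frame into each of its trees, and each bit is forwarded in the following frame. Suppose that agent $i$ determines an infinite bit string from $w_i(0)$. Then every agent has at least $(c_i/\tau)t-C$ initial bits of that string at time $t$, where $C$ is a constant.

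Fix $\kappa_i$ with $h_i<\kappa_i<c_i/\tau$. For each $l\ge1$, there is $N_l$ such that $K_i$ has an $(N_l,1/l)$-spanning set with at most $2^{\lfloor\kappa_iN_l\rfloor}$ points. Divide the nonnegative integers into consecutive blocks, first of length $N_1$, then of length $N_2$, and so on. Repeat each length often enough that a block starting at $k$ has length $o(k)$.

For a block starting at $k$, agent $i$ computes $w_i(k)$ from $w_i(0)$. It appends to its string the index of a spanning point for $w_i(k)$. The string up to and including this block has at most $\kappa_i(k+o(k))$ bits. For large $k$, it has therefore reached every agent by time $k$. Consequently, at every large integer time $k$, all agents know a point $\hat w_i(k)\in K_i$, and $|\hat w_i(k)-w_i(k)|\to0$.

On $[k,k+1)$, each agent solves \eqref{ref} from $\hat w_i(k)$ to obtain $\hat w_i=(\hat r_i,\hat v_i)$. By Gr\"onwall's inequality, $|\hat w_i(t)-w_i(t)|\to0$. Agent $j$ takes $p_j,q_j,a_j$ to be the averages over $i$ of $\hat r_i$, $\hat v_i$ and $f_i(\hat w_i)$, using zero until these are available. The right side of \eqref{error} tends to zero, which proves (i).

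\emph{Step 2. Necessity.}
Let $Y_S=\sum_{i\in S}X_i$. Theorem \ref{thm:add}, with the outputs $g_i(w_i)=r_i$, gives $h(Y_S)=\sum_{i\in S}h_i$. It thus suffices to prove the conclusion of (ii) under the condition
\begin{equation}\label{cut}
R(S)<h(Y_S).
\end{equation}
Choose an ergodic measure $\nu$ on $Y_S$ and a number $\kappa$ with $R(S)<\kappa<h(\nu)$. Let $\delta$ be given by Lemma \ref{lem:katok}. Choose $\varepsilon>0$ and an integer $M$ such that, for $z,z'\in Y_S$,
\[
\sup_{|t|\le M}|z(t)-z'(t)|\le4n\varepsilon
\ \Longrightarrow\ d(z,z')\le\delta/2 .
\]
These choices do not involve the protocol.

Fix a protocol, an agent $j\notin S$, the agents' initial states and the references outside $S$. Suppose that $\limsup|x_j-\bar r|\le\varepsilon$ for all references in $S$. For each $z\in Y_S$, select references in $S$ whose positions sum to $z$. Let $A_m$ be the set of those $z$ for which $|x_j-\bar r|\le2\varepsilon$ at all times $t\ge m$. These sets increase to $Y_S$. Hence the closure $\bar A_m$ has measure at least $1/2$ for some integer $m$.

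Put $T=m+N+2M$, and classify the points of $A_m$ by the bits that leave $S$ up to time $T$. There are at most $2^{R(S)T}$ classes. These bits determine the trajectories of all agents outside $S$ on $[0,T]$. Thus two points $z,z'$ in one class produce the same $x_j$ on this interval, and
\[
|z(t)-z'(t)|\le4n\varepsilon,\qquad m\le t\le T.
\]
The closures of the classes cover $\bar A_m$ and satisfy the same bound. The set $\sigma^{m+M}\bar A_m$, which has measure at least $1/2$, is therefore covered by at most $2^{R(S)(m+N+2M)}$ sets of diameter at most $\delta/2$ in the metric of Lemma \ref{lem:katok}. This holds for every $N$. Since $R(S)<\kappa$, it contradicts that lemma.
\done

\begin{corollary}\label{cor}
Suppose that Assumption \ref{as:main} holds with $h_i=h>0$ for all $i$. In any protocol achieving \eqref{goal}, the total rate entering each agent is at least $(n-1)h$. If $G$ is undirected and connected, with rate $R$ in both directions on every edge, then \eqref{goal} is achievable for $R>R^*$ and not for $R<R^*$, where
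\[
R^*=h\max_{S}\frac{|S|}{|\partial S|}.
\]
Here the maximum is over cuts, and $\partial S$ is the set of edges leaving $S$.
\end{corollary}

\emph{Proof}:
Apply Theorem \ref{thm:main}, taking $S=V\setminus\{j\}$ for the first assertion.
\done

For example, $R^*$ equals $(n-1)h$ on every tree, $(n-1)h/2$ on a ring, and $h$ on a complete graph. If the link rates are bounded, every agent needs a number of neighbors proportional to $n$. Good expansion of the graph does not remove this requirement.

\begin{remark}
The first-order chaotic models mentioned in \cite{source} fit into \eqref{ref}. Given $\dot w=F(w)$ with a compact forward invariant set $K_F$, put
\[
f(x,v)=F(x+v)-v.
\]
Then $w=r+v^r$ solves $\dot w=F(w)$, and $\dot r=-r+w$. If $B$ is a closed ball containing $K_F$, the set $\{(r,v^r):r\in B,\ r+v^r\in K_F\}$ is compact and forward invariant. Its entropy is at least that of $F$ on $K_F$. Positive entropy has been proved, at specific parameter values, for Chua's circuit \cite{galias} and the Lorenz system \cite{gz}.
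\end{remark}

\begin{remark}
The protocol in part (i) shows that the bound is attained. It uses the models, exact measurements, long-range prediction and centrally planned routing, and no robustness to noise is claimed. Part (ii) grants the agents all of these resources. It therefore also applies when the $f_i$ are unknown, as in \cite{source}. If the admissible references include unbounded ones, part (ii) applies to any compact invariant sets of admissible initial values.
\end{remark}

\subsection{Discussion}

The model in \cite{source} allows $f$ to depend on time. A common periodic forcing ties the references to one clock, so the separate shifts $T^\theta$ are no longer available. We now determine how much this can reduce the required rate.

\begin{assumption}\label{as:periodic}
All $f_i$ in \eqref{agent} and \eqref{ref} equal one continuous function $f(x,v,t)$. It has period one in $t$ and is locally Lipschitz in $(x,v)$, uniformly in $t$. All references start in a nonempty compact set $K$, on which the period map $\Phi$ is defined and satisfies $\Phi(K)\subset K$.
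\end{assumption}

Let $h$ be the entropy of $\Phi$ on $K$. Let $X$ be the set of position signals starting in $\bigcap_{k\ge0}\Phi^k(K)$, so that $h(X)=h$. Let $Y_m$ be the sum of $m$ copies of $X$. The argument following \eqref{cut} uses only integer shifts. Hence \eqref{goal} still requires
\begin{equation}\label{percut}
R(S)\ge h(Y_{|S|})\quad\text{for every cut }S.
\end{equation}

\begin{theorem}\label{thm:periodic}
(i) Suppose that Assumption \ref{as:periodic} holds and $h>0$. There are $c>0$ and $C$, depending only on $f$ and $K$, such that \eqref{goal} requires a total rate of at least $c\log(n-1)-C$ into every agent.

(ii) There is a scalar, infinitely differentiable $f$, globally Lipschitz in $(x,v)$ with $f(0,0,t)=0$, and a set $K$, which satisfy Assumption \ref{as:periodic} with $h=1$ and have the following property. On every connected undirected graph, any common link rate $R>\log n$ suffices for \eqref{goal}. On a tree, no rate $R<\log n$ does.
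\end{theorem}

\emph{Proof}:
(i) The argument is in the spirit of the work of Glasner and Weiss on spaces of measures \cite{gw}. We use the following fact \cite[Sec.~3]{kl}. If $h(X)>0$, there are two distinct points of $X$ such that any neighborhoods $U_0,U_1$ of them admit a set $I\subset\mathbb Z$ of positive density with
\[
\bigcap_{k\in J}\sigma^{-k}U_{s_k}\ne\emptyset
\]
for every finite $J\subset I$ and every $s\in\{0,1\}^J$.

The two signals differ in some coordinate at some time. Let $\ell$ evaluate that coordinate at that time. After ordering the two points, we can take $U_0=\{\ell<\alpha_0\}$ and $U_1=\{\ell>\alpha_1\}$ with $\alpha_0<\alpha_1$. Let $\rho>0$ be the density of $I$, and let $M$ bound $|\ell|$ on $X$. Put $J=I\cap[-N,N]$ and
\[
Z=\{(\ell(\sigma^ky))_{k\in J}:y\in X\}\subset\re^J.
\]
Every open orthant based at a point of the cube $[\alpha_0,\alpha_1]^J$ meets $Z$. No hyperplane can therefore strictly separate such a point from the compact set $Z$. Thus the cube lies in the convex hull of $Z$.

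We now use Maurey's sampling argument \cite{pisier}. A point of the convex hull is the mean of a random point of $Z$. The average of $m$ independent copies has mean squared error at most $M^2|J|/m$. Hence every point of the cube is within $M\sqrt{|J|/m}$ of an average of $m$ points of $Z$.

By the definition of $h(Y_m)$ and the uniform continuity of $\ell$ on $Y_m$, these averages are covered by
\[
2^{(2N+1)(h(Y_m)+o(1))}
\]
sets of diameter at most $M/\sqrt m$ in each coordinate, as $N\to\infty$. So the same number of Euclidean balls of radius $2M\sqrt{|J|/m}$ covers the cube. A ball of radius $s\sqrt{|J|}$ in $\re^J$ has volume at most $(5s)^{|J|}$. Comparing volumes and letting $N\to\infty$ gives
\[
h(Y_m)\ge\rho\log\frac{(\alpha_1-\alpha_0)\sqrt m}{10M}.
\]
Now apply \eqref{percut} with $S=V\setminus\{j\}$.

(ii) We build chaotic solutions by superposing pulses, as in \cite{corron}. Put $\lambda=\ln10$, and choose $\eta>0$ with $e^{2\lambda\eta}\le3/2$. Let $b\ge0$ be smooth, supported in $[-\eta,\eta]$, and have integral $2\lambda$. The function
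\[
\gamma(t)=\frac1{2\lambda}\int e^{-\lambda|t-s|}b(s)\,ds
\]
satisfies $\ddot\gamma=\lambda^2\gamma-b$. For $|t|\le\eta$,
\begin{equation}\label{pulse}
\gamma(t)\ge\frac23,\qquad
\sum_{k\ne0}\gamma(t-k)\le\frac29e^{2\lambda\eta}\le\frac13 .
\end{equation}
Let $\chi$ be smooth, equal to zero on $(-\infty,1/3]$ and equal to one on $[2/3,\infty)$. Define
\[
f(x,v,t)=\lambda^2x-\chi(x)\sum_{k\in\mathbb Z}b(t-k).
\]
For $s\in\{0,1\}^{\mathbb Z}$, put $r_s(t)=\sum_ks_k\gamma(t-k)$. By \eqref{pulse}, $\chi(r_s(t))=s_k$ when $|t-k|\le\eta$. Hence $r_s$ solves the reference equation. Let $K$ be the set of the points $(r_s(0),\dot r_s(0))$. It is compact and invariant under $\Phi$.

The set $Y_m$ consists of the signals $z=\sum_ks_k\gamma(\cdot-k)$ with $s\in\{0,\ldots,m\}^{\mathbb Z}$. The coefficients are determined by
\[
\lambda^2z-\ddot z=\sum_ks_kb(\cdot-k).
\]
Thus $Y_m$ is conjugate to the full shift on $m+1$ symbols, and $h(Y_m)=\log(m+1)$. In particular, $h=1$. On a tree, \eqref{percut} applied to the complement of a leaf gives $R\ge\log n$.

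For sufficiency, choose a spanning tree of $G$. Each agent can compute its own symbols from $w_i(0)$. For each $k\ge0$, every tree edge carries, in each direction, the sum of the $k$th symbols on the sender's side. The sender obtains this sum from its own symbol and the messages of its other tree neighbors. The sum lies in $\{0,\ldots,n-1\}$.

Since $R>\log n$, there are integers $\tau'>\tau\ge1$ with $n^{\tau'}\le2^{\lfloor\tau R\rfloor}$. Sending $\tau'$ sums per frame of length $\tau$ therefore fits the link. By time $t$, every agent knows the network totals $s_k$ for $0\le k\le(\tau'/\tau)t-C'$, where $C'$ is a constant. It sets
\[
p_j(t)=\frac1n\sum_{k\text{ known}}s_k\gamma(t-k),
\]
and defines $q_j$ and $a_j$ in the same way with $\dot\gamma$ and $\ddot\gamma$. These three kernels are $O(e^{-\lambda|t|})$, and $\tau'/\tau>1$. Hence the omitted terms tend to zero. The control input \eqref{control}, with $f(x_j,v_j,t)$ in place of $f_j(x_j,v_j)$, gives \eqref{goal}.
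\done

\begin{remark}
The linear bound in Corollary \ref{cor} concerns vanishing error, and the number $\varepsilon$ in Theorem \ref{thm:main} depends on $n$. A fixed tolerance is cheaper. Suppose that all references share one model and one set $K$, and that $G$ is undirected and connected. Divide $K$ into $Q$ small cells. The tree summation above delivers the number of references in each cell at time $k$, ahead of time, at any link rate above $Q\log n$. Averaging the model solutions from one representative of each cell makes the right side of \eqref{error} as small as desired, with $Q$ independent of $n$. Thus any fixed positive tolerance needs only $O(\log n)$ bits per link and unit time.
\end{remark}

\section{CONCLUSIONS}

The data rates required for exact distributed average tracking were determined for bounded references with known, time-invariant, locally Lipschitz models. Every cut must carry the sum of the entropies of the references behind it, and any strictly larger rates suffice. Forming partial sums inside the network therefore does not lower the threshold. The underlying fact is that entropy is additive for sums of independent outputs of Lipschitz flows. A common periodic forcing can destroy additivity, although logarithmic growth of the rate remains necessary when the entropy is positive. The case of equality in the cut conditions, the exact rates for unbounded nonlinear references, and the full trade-off between rate and accuracy remain open.

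\begin{thebibliography}{99}

\bibitem{kia} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch, and S. Mart\'inez, ``Tutorial on dynamic average consensus: The problem, its applications, and the algorithms,'' \emph{IEEE Control Syst. Mag.}, vol. 39, 2019.

\bibitem{bai} H. Bai, R. A. Freeman, and K. M. Lynch, ``Robust dynamic average consensus of time-varying inputs,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.

\bibitem{chen} F. Chen, Y. Cao, and W. Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.

\bibitem{edcho} R. Aldana-L\'opez, R. Arag\"u\'es, and C. Sag\"u\'es, ``EDCHO: High order exact dynamic consensus,'' \emph{Automatica}, vol. 131, 2021.

\bibitem{source} S. Ghapani, S. Rahili, and W. Ren, ``Distributed average tracking for second-order agents with nonlinear dynamics,'' in \emph{Proc. American Control Conf.}, 2016, arXiv:1603.07383.

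\bibitem{zhao} Y. Zhao \emph{et al.}, ``Distributed average tracking for Lipschitz-type nonlinear dynamical systems,'' arXiv:1704.02077, 2017.

\bibitem{li} T. Li, M. Fu, L. Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.

\bibitem{you} K. You and L. Xie, ``Network topology and communication data rate for consensusability of discrete-time multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.

\bibitem{savkin} A. V. Savkin, ``Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control,'' \emph{Automatica}, vol. 42, 2006.

\bibitem{liberzon} D. Liberzon and S. Mitra, ``Entropy and minimal bit rates for state estimation and model detection,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.

\bibitem{ky} C. Kawan and S. Y\"uksel, ``On optimal coding of non-linear dynamical systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018, arXiv:1711.06600.

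\bibitem{matveev} A. S. Matveev and A. V. Savkin, \emph{Estimation and Control over Communication Networks}. Birkh\"auser, 2009.

\bibitem{kd} C. Kawan and J.-C. Delvenne, ``Network entropy and data rates required for networked control,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 3, 2016, arXiv:1409.6037.

\bibitem{giridhar} A. Giridhar and P. R. Kumar, ``Computing and communicating functions over sensor networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 23, 2005.

\bibitem{han} T. S. Han and K. Kobayashi, ``A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.

\bibitem{lmp} E. Lindenstrauss, D. Meiri, and Y. Peres, ``Entropy of convolutions on the circle,'' \emph{Ann. of Math.}, vol. 149, 1999.

\bibitem{bd} V. Bergelson and T. Downarowicz, ``On preservation of normality and determinism under arithmetic operations,'' arXiv:2506.12929, 2025.

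\bibitem{am} G. Alberti and A. Marchese, ``On the differentiability of Lipschitz functions with respect to measures in the Euclidean space,'' \emph{Geom. Funct. Anal.}, vol. 26, 2016.

\bibitem{dpr} G. De Philippis and F. Rindler, ``On the structure of $\mathcal A$-free measures and applications,'' \emph{Ann. of Math.}, vol. 184, 2016.

\bibitem{walters} P. Walters, \emph{An Introduction to Ergodic Theory}. Springer, 1982.

\bibitem{edmonds} J. Edmonds, ``Edge-disjoint branchings,'' in \emph{Combinatorial Algorithms}, R. Rustin, Ed. Algorithmics Press, 1973.

\bibitem{katok} A. Katok, ``Lyapunov exponents, entropy and periodic orbits for diffeomorphisms,'' \emph{Publ. Math. IH\'ES}, vol. 51, 1980.

\bibitem{mattila} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge Univ. Press, 1995.

\bibitem{galias} Z. Galias, ``Positive topological entropy of Chua's circuit: A computer assisted proof,'' \emph{Int. J. Bifurcation and Chaos}, vol. 7, 1997.

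\bibitem{gz} Z. Galias and P. Zgliczy\'nski, ``Computer assisted proof of chaos in the Lorenz equations,'' \emph{Physica D}, vol. 115, 1998.

\bibitem{gw} E. Glasner and B. Weiss, ``Quasi-factors of zero-entropy systems,'' \emph{J. Amer. Math. Soc.}, vol. 8, 1995.

\bibitem{kl} D. Kerr and H. Li, ``Independence in topological and $C^*$-dynamics,'' \emph{Math. Ann.}, vol. 338, 2007, arXiv:math/0603585.

\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{corron} N. J. Corron, J. N. Blakely, and M. T. Stahl, ``A matched filter for chaos,'' \emph{Chaos}, vol. 20, 2010.

\end{thebibliography}

\end{document}
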